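\documentclass[]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Uncertainty quantification for submodular minimisation: dimension-free chaos expansions, and where they fail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimiser of a submodular function on $n$ elements, such as a minimum $s,t$-cut, as a function of $d$ independent uncertain parameters. This map is discontinuous, and all parameters may be equally important. We show that it nevertheless escapes the curse of dimensionality once the price per element is also uncertain. If the uncertainty per parameter and per element is bounded, then $\exp(\tilde O(1/\eps))$ solves yield a chaos expansion of the exact minimiser with $\exp(\tilde O(1/\eps))$ terms per coordinate and mean square error $\eps$. Neither count depends on $n$, on $d$ or on the nominal function, and both are optimal up to the logarithm in the exponent. At a fixed price the conclusion fails, even for i.i.d.\ Gaussian costs. We construct cut problems on which no polynomial of degree $(\log n)^{0.99}$ asymptotically outperforms a constant. For the ferromagnetic random field Ising model, ground state disorder chaos is absent at most external fields on every graph, but it does occur at zero field on weighted trees.
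\end{abstract}

\section{Introduction}
A chaos expansion stores the solution $x^*(\theta)$ of an uncertain optimisation problem as an explicit function of the random data $\theta\in\R^d$. Statistics and fresh samples of $x^*$ can then be obtained without solving the problem again. McMeel and Parpas \cite{MP22} carried this approach to discrete problems through the Lov\'asz extension. They met three obstacles. The optimum is discontinuous, the constraint $0\le x(\theta)\le1$ is hard to impose on a series, and the piecewise constant basis that avoids these two difficulties was analysed only for $d=1$.

The natural instances have very large $d$.

\begin{example}\label{ex:cut}
Take a network with source $s$, sink $t$ and a set $V$ of $n$ other nodes. Suppose that $d$ of its edges have independent nonnegative random capacities, with standard deviations at most $\sigma$. We seek the set $S\subseteq V$ minimising
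\[
\operatorname{cut}_\theta(S\cup\{s\})+h|S| .
\]
We call $h$ the \emph{price}. It is the volume penalty in image segmentation and the uniform external field in the Ising model. A random $h$ represents a common factor in the terminal capacities.
\end{example}

Here $d$ is typically of order $n$, and a small change in one capacity can move most nodes across the cut. The question is whether $x^*$ has any expansion whose size stays bounded as the network grows, and whether a bounded number of solves can find it.

\subsection{Our Contributions}
Let $\Gamma$ and $\Lambda$ measure the uncertainty per element and per parameter, relative to the spread $\kappa$ of the price. They are defined in \eqref{eq:Gamma}. In Example~\ref{ex:cut}, $\Gamma\le1+2\sigma d/(\kappa n)$ and $\Lambda\le1+2\sigma/\kappa$, whatever the mean capacities. Put $T=\Gamma/\eps$.
\begin{itemize}
\item For every submodular function and all independent parameters of finite variance, $\Lambda^2T^{O(T)}$ solves give an expansion of the exact minimiser with $T^{O(T)}$ terms per coordinate and error $\eps$ (Theorem~\ref{thm:main}). There is no further dependence on $n$ or $d$, not even a logarithmic one. The basis may be piecewise constant, Legendre or Hermite, and no projection is needed.
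\item In the worst case $2^{\Omega(T)}$ terms are necessary in every orthonormal basis, and $2^{\Omega(T)}$ solves are necessary for every algorithm (Theorem~\ref{thm:lower}).
\item With i.i.d.\ Gaussian costs, the Hermite expansion converges at a dimension-free rate at most prices (Theorem~\ref{thm:gauss}). The exceptions are real. There are cut problems in which almost all the variance lies above degree $(\log n)^{\beta}$, for any $\beta<1$ (Theorem~\ref{thm:chaos}). There are also ferromagnets with centred i.i.d.\ Gaussian fields whose ground state is completely chaotic (Theorem~\ref{thm:tree}).
\end{itemize}

\subsection{Previous Work}
Chaos expansions of optimisers were studied for stochastic approximation in \cite{CFGS} and for nonsmooth and submodular problems in \cite{MP22}. The guarantees of \cite{MP22} involve the truncation error, which is estimated there only for a scalar parameter. Dimension-independent rates for parametric PDEs rest on holomorphy and on summably decaying parameter importance \cite{CD}. Results for Lipschitz maps \cite{AGM} also depend on such decay. We assume neither continuity nor decay. In return our rate is logarithmic in the number of terms, and each coordinate uses its own basis functions.

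Our sparsity tool is the theorem of Kelman, Kindler, Lifshitz, Minzer and Safra \cite{KKLMS} on Boolean functions of small total influence, which sharpens a consequence of \cite{Friedgut}. Coding real variables by binary digits for such purposes goes back to \cite{BKKKL}. Small influence is taken as a hypothesis for estimation in \cite{Biau}, and dimension-free approximations of the \emph{values} of a submodular function are given in \cite{FV}. Regularisation followed by random thresholding is used in \cite{LVYZ} to design stable approximate cut algorithms. Lemma~\ref{lem:stable} is in that spirit, and for modular perturbations it is the classical $\ell^1$ contraction of order-preserving maps \cite{CT}. We know of no earlier dimension-free expansion of the minimiser itself.

A minimum cut with Gaussian terminal costs is a ground state of the random field Ising model. Ground state chaos is known for the Edwards--Anderson spin glass \cite{ChaEA}. For the ferromagnet on lattices, simulations find only weak chaos \cite{AR}, and replica symmetry is unbroken at almost all parameters \cite{ChaRSB}. Li and Wang \cite{LW} give a criterion and numerical evidence for noise sensitivity of a single switching event in the driven model. Our examples concern almost every spin of the ground state. They borrow recursive majority from \cite{MO}, ordered branching programs from \cite{MZ}, and the picture of rare pinning events on many scales from \cite{AP}.

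\section{Preliminaries}
The letters $c,C$ denote positive universal constants whose values may change. Norms of random variables are $L^2$ norms.

\begin{definition}[UQ Problem]\label{def:uq}
Let $|V|=n$, and let $F_0,\dots,F_d:2^V\to\R$ vanish at $\emptyset$. Let $\theta_1,\dots,\theta_d$ be independent, with finite standard deviations $\sigma_j$. Assume that
\[
F_\theta=F_0+\sum_{j=1}^d\theta_jF_j
\]
is submodular for all $\theta$ in a product of intervals $\Theta$ containing the support. Let $h$ be independent of $\theta$, with a density bounded by $1/\kappa$. Write $x^*(\theta,h)\in\{0,1\}^V$ for the indicator of the smallest minimiser of $F_\theta(S)+h|S|$. The task is to find an explicit function $y$ with small
\[
\err(y)=\frac1n\sum_{i\in V}\|y_i-x_i^*\|^2 .
\]
\end{definition}

Let $w_j$ be the maximum of $\sum_k|F_j(S_k)-F_j(S_{k-1})|$ over chains $\emptyset=S_0\subset\dots\subset S_r=V$. For the cut function of a single edge, $w_j\le2$. Define
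\begin{equation}\label{eq:Gamma}
\Gamma=1+\frac1{\kappa n}\sum_{j=1}^d\sigma_jw_j,
\qquad
\Lambda=1+\frac1\kappa\max_{1\le j\le d}\sigma_jw_j .
\end{equation}
Neither quantity involves $F_0$.

\subsection{A piecewise constant basis}
Write $\theta_j=q_j(U_j)$ and $h=q_0(U_0)$, where the $q_j$ are quantile functions and the $U_j$ are independent and uniform on $(0,1)$. Let $\omega_{jb}$ be the $b$th binary digit of $U_j$. For a finite set $\alpha$ of pairs $(j,b)$, put $\chi_\alpha=\prod_{(j,b)\in\alpha}(-1)^{\omega_{jb}}$. These Walsh functions form an orthonormal basis, and we write $\hat g(\alpha)=\E g\chi_\alpha$.

For $g$ with values in $\{0,1\}$, let $\Inf_{jb}(g)$ be the probability that flipping $\omega_{jb}$ changes $g$. Then
\[
\Inf_{jb}(g)=4\sum_{\alpha\ni(j,b)}\hat g(\alpha)^2,
\qquad
I(g):=\sum_{j,b}\Inf_{jb}(g)=4\sum_\alpha|\alpha|\,\hat g(\alpha)^2 .
\]
We use the following form of \cite[Theorem 1.3]{KKLMS}.

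\begin{theorem}[\cite{KKLMS}]\label{thm:kklms}
For all $g:\{0,1\}^m\to\{0,1\}$ and all integers $D\ge1$,
\[
\sum_{|\alpha|\le D}\hat g(\alpha)^2\log\frac1{\hat g(\alpha)^2}\le C\,I(g)\log(D+1).
\]
\end{theorem}

\subsection{Submodular Minimisation}
A function $F$ is submodular if $F(S)+F(S')\ge F(S\cup S')+F(S\cap S')$ for all $S,S'$. Suppose $z\in\R^V$ takes the values $z^1>\dots>z^r$. Its \emph{level sets} are $S_k=\{i:z_i\ge z^k\}$, with $S_0=\emptyset$. The Lov\'asz extension
\[
f_\theta(z)=\sum_{k=1}^r z^k\big(F_\theta(S_k)-F_\theta(S_{k-1})\big)
\]
is convex for $\theta\in\Theta$. A single convex problem gives the minimisers at all prices.

\begin{lemma}[{\cite{Fuj}, \cite[Chapter 8]{Bach}}]\label{lem:threshold}
Let $\tau(\theta)$ minimise $f_\theta(z)+\frac12\|z\|_2^2$ over $\R^V$. Then $x_i^*(\theta,h)=\one\{\tau_i(\theta)>h\}$ for all $h\in\R$.
\end{lemma}

By a \emph{solve} we mean one evaluation of $\tau$ at a point of $\Theta$. It takes polynomial time, and for cuts it is one parametric maximum flow computation \cite{ChDa}. If $S_k$ are the level sets of $\tau(\theta)$, define
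\begin{equation}\label{eq:slope}
s_{ij}(\theta)=\frac{|F_j(S_k)-F_j(S_{k-1})|}{|S_k\setminus S_{k-1}|}
\qquad\text{for } i\in S_k\setminus S_{k-1}.
\end{equation}
By the definition of $w_j$, we have $\sum_is_{ij}(\theta)\le w_j$.

\section{Algorithm Formulation}
The algorithm has two stages. The first finds, for every element at once, a short list of the parameters that matter to it. The second estimates the coefficients supported on that list.

The first stage uses the numbers $s_{ij}$, which turn out to be the absolute partial derivatives of $\tau_i$. For a discrete distribution, derivatives at the sample points may miss an important parameter. We therefore move a small fraction of the parameters to intermediate values. A \emph{perturbed sample} of rate $\eta$ is drawn as follows.
\begin{enumerate}
\item Draw the digits $\omega$, and with them $(\theta,h)$.
\item Independently for each $j\ge1$, draw $\xi_j\sim\text{Bernoulli}(\eta)$, a uniform $t_j\in(0,1)$, and two fresh copies $\theta_j',\theta_j''$ of $\theta_j$.
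\item Set $\tilde\theta_j=\theta_j$ if $\xi_j=0$, and $\tilde\theta_j=\theta_j'+t_j(\theta_j''-\theta_j')$ otherwise.
\item With one solve, compute $x^*(\tilde\theta,h)$ and the scores
\[
A_{ij}=\kappa^{-1}\xi_j\,|\theta_j''-\theta_j'|\,s_{ij}(\tilde\theta).
\]
\end{enumerate}
For $0<\eps\le1/2$, set $T=\Gamma/\eps$ and
\begin{gather*}
\eta=1/T,\quad D=\lceil T\rceil,\quad B=\lceil2\log_2T\rceil,\quad N=\lceil(D+1)^T\rceil,\quad\lambda=\sqrt{\eps/N},\\
M_1=\Big\lceil\frac{8\Lambda^2}{\eta\lambda^2}\log\frac{DN}{\eps^2}\Big\rceil,\qquad
J=\Big\lceil\frac{3M_1}{\eta\lambda}\Big\rceil,\\
M_2=\Big\lceil\frac{2N^2}{\eps^2}\log\big(2(BJ+B+1)^D\big)\Big\rceil .
\end{gather*}
Let $\mathcal D$ consist of the sets $\alpha$ with $|\alpha|\le D$ that use only digits $b\le B$.

\begin{algorithm}[H]
\caption{Sparse expansion of the minimiser}\label{alg:main}
Draw $M_1$ perturbed samples\;
\For{$i\in V$}{
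Let $P_i$ be the set of $j$ with $A_{ij}\ge\eta\lambda/2$ in at least one sample\;
If $|P_i|>J$, replace $P_i$ by $\emptyset$\;
Let $\mathcal D_i$ be the set of $\alpha\in\mathcal D$ using only parameters in $P_i\cup\{0\}$\;
}
Draw $M_2$ fresh perturbed samples\;
\For{$i\in V$}{
For $\alpha\in\mathcal D_i$, let $\bar u_{i\alpha}$ be the mean of $x_i^*(\tilde\theta,h)\chi_\alpha(\omega)$ over these samples\;
Return $y_i=\sum\bar u_{i\alpha}\chi_\alpha$, keeping the $\min(N,|\mathcal D_i|)$ largest $|\bar u_{i\alpha}|$\;
}
\end{algorithm}

\section{Generic Convergence for Submodular UQ}
We first show that an average coordinate of $x^*$ has bounded total influence. We deduce that a sparse expansion exists, and then that Algorithm~\ref{alg:main} finds one.

\subsection{Stability of the Optimum}
\begin{lemma}\label{lem:stable}
With the other parameters fixed, $\tau$ is continuous and piecewise affine in $\theta_j$, and $|\partial\tau_i/\partial\theta_j|=s_{ij}(\theta)$ at all but finitely many points. Consequently, for any random pair $\theta,\theta'\in\Theta$ independent of $h$,
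\begin{equation}\label{eq:stable}
\sum_i\Prob\big(x_i^*(\theta,h)\ne x_i^*(\theta',h)\big)\le\frac1\kappa\sum_jw_j\,\E|\theta_j-\theta_j'| .
\end{equation}
\end{lemma}
\begin{proof}
Strong convexity makes $\tau$ continuous. Moving all coordinates of $\tau(\theta)$ in the block $S_k\setminus S_{k-1}$ by the same small amount preserves the level sets. Optimality in this direction gives
\begin{equation}\label{eq:block}
\tau_i(\theta)=-\frac{F_\theta(S_k)-F_\theta(S_{k-1})}{|S_k\setminus S_{k-1}|}
\qquad\text{for }i\in S_k\setminus S_{k-1}.
\end{equation}
Thus $\tau$ is a continuous selection from finitely many affine functions of $\theta_j$, one for each chain. Two distinct such functions agree at no more than one point. Away from these points the selected function is locally the same, which proves the first claim.

Changing one parameter at a time now gives $\|\tau(\theta)-\tau(\theta')\|_1\le\sum_jw_j|\theta_j-\theta_j'|$. By Lemma~\ref{lem:threshold}, the two minimisers differ at $i$ only if $h$ lies between $\tau_i(\theta)$ and $\tau_i(\theta')$. Given $\theta,\theta'$, this has probability at most $|\tau_i(\theta)-\tau_i(\theta')|/\kappa$.
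\end{proof}

\begin{lemma}\label{lem:influence}
For every integer $B\ge0$,
\[
\frac1n\sum_i\sum_{j=0}^d\sum_{b>B}\Inf_{jb}(x_i^*)\le7\Gamma\,2^{-B/2}.
\]
In particular, the average of $I(x_i^*)$ is at most $7\Gamma$.
\end{lemma}
\begin{proof}
Fix $j\ge1$ and $b$. Let $m_1\le\dots\le m_{2^b}$ be the means of $q_j$ over the dyadic intervals of length $2^{-b}$. Since $q_j$ is nondecreasing, flipping $\omega_{jb}$ changes $\theta_j$ by an expected absolute amount
\[
2^{1-b}\sum_k(m_{2k}-m_{2k-1})\le2^{1-b}(m_{2^b}-m_1).
\]
Jensen's inequality gives $2^{-b}\sum_k(m_k-\E\theta_j)^2\le\sigma_j^2$, so $m_{2^b}-m_1\le2^{(b+1)/2}\sigma_j$. By \eqref{eq:stable},
\[
\sum_i\Inf_{jb}(x_i^*)\le2^{(3-b)/2}\sigma_jw_j/\kappa .
\]
For fixed $\theta$, the function $x_i^*$ is monotone in $U_0$. Hence $\Inf_{0b}(x_i^*)\le2^{1-b}\le2^{(3-b)/2}$. The $b$th digits therefore contribute at most $2^{(3-b)/2}\Gamma$ on average. Sum over $b>B$.
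\end{proof}

\subsection{Convergence of the Truncation}
\begin{lemma}\label{lem:sparse}
There are functions $p_i$, each a combination of at most $N$ of the $\chi_\alpha$ with $\alpha\in\mathcal D$, such that $\err(p)\le C\eps$.
\end{lemma}
\begin{proof}
Fix $i$, and let $R_i=\sum_j\sum_{b>B}\Inf_{jb}(x_i^*)$. Let $g_\zeta$ be obtained from $x_i^*$ by freezing all digits $b>B$ at an independent random value $\zeta$. It is a Boolean function of finitely many bits. Moreover $\E_\zeta I(g_\zeta)\le I(x_i^*)$, and
\[
\E_\zeta\|x_i^*-g_\zeta\|^2=2\sum_{\alpha\text{ uses some }b>B}\widehat{x_i^*}(\alpha)^2\le R_i/2 .
\]
Keep the terms of $g_\zeta$ with $|\alpha|\le D$ and $\hat g_\zeta(\alpha)^2\ge1/N$. There are at most $N$ of them. By Theorem~\ref{thm:kklms}, the discarded weight is at most
\[
\frac{I(g_\zeta)}{4D}+\frac{C\,I(g_\zeta)\log(D+1)}{\log N}\le\frac{C\,I(g_\zeta)}T .
\]
Some $\zeta$ therefore yields $p_i$ with $\|x_i^*-p_i\|^2\le R_i+C\,I(x_i^*)/T$. Average over $i$ and apply Lemma~\ref{lem:influence}.
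\end{proof}

\subsection{Overall Convergence Rate}
The algorithm estimates the coefficients $u_{i\alpha}$ of the smoothed function $\tilde x_i(\omega)=\E[x_i^*(\tilde\theta,h)\mid\omega]$. The next lemma shows that the scores detect every large coefficient. This is why the number of solves does not depend on $d$.

\begin{lemma}\label{lem:scores}
The following hold.
\begin{enumerate}
\item[(a)] $\err(\tilde x)\le\sqrt2\,\eps$.
\item[(b)] $\frac1n\sum_{i,j}\E A_{ij}\le\sqrt2\,\eps$, and $\E A_{ij}^2\le2\eta\Lambda^2$ for all $i,j$.
\item[(c)] If $\alpha$ uses a digit of the parameter $j\ge1$, then $\E A_{ij}\ge\eta|u_{i\alpha}|$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\E|\tilde\theta_j-\theta_j|\le\sqrt2\eta\sigma_j$ and $\eta\Gamma=\eps$. So (a) follows from Jensen's inequality and \eqref{eq:stable}. Part (b) follows from $\sum_iA_{ij}\le\kappa^{-1}\xi_j|\theta_j''-\theta_j'|w_j$.

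For (c), let $\omega'$ be $\omega$ with $U_j$ resampled. Then $\E[\tilde x_i(\omega')\chi_\alpha(\omega)]=0$, so $|u_{i\alpha}|\le\E|\tilde x_i(\omega)-\tilde x_i(\omega')|$. Use the same perturbation variables for $\omega$ and $\omega'$. The two perturbed points coincide if $\xi_j=1$. Otherwise they differ only in coordinate $j$, where they hold independent copies of $\theta_j$. Integrating over $h$ and using Lemma~\ref{lem:stable},
\[
|u_{i\alpha}|\le\frac1\kappa\,\E\big|\tau_i(\theta_j'',\tilde\theta_{-j})-\tau_i(\theta_j',\tilde\theta_{-j})\big|
\le\E[A_{ij}\mid\xi_j=1]=\frac{\E A_{ij}}\eta .\qedhere
\]
\end{proof}

We can now state the main result. The rest of its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every instance of Definition~\ref{def:uq} and every $0<\eps\le1/2$, Algorithm~\ref{alg:main} returns $y$ with $\E\err(y)\le C\eps$. With $T=\Gamma/\eps$, each $y_i$ has at most $T^{CT}$ terms, and the algorithm makes at most $\Lambda^2T^{CT}$ solves in total.

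The same bounds hold for expansions in tensor Legendre polynomials of the $U_j$, and in tensor Hermite polynomials of the standard Gaussian variables $\Phi^{-1}(U_j)$.
\end{theorem}

\subsection{Rounding to a discrete set}
Let $\hat S(\theta,h)=\{i:y_i>1/2\}$. A misclassified element has $|y_i-x_i^*|\ge1/2$. So $\hat S$ differs from the true minimiser in at most $4n\err(y)$ elements on average.

In particular, $\hat S$ samples the whole joint law of $x^*$ up to a transport distance of $O(\eps n)$ in the Hamming metric. The empirical measure of Monte Carlo samples needs exponentially many points in $n$ to do this, even when the coordinates are independent fair bits.

If only the objective value matters, the problem need not have a price.

\begin{corollary}
Suppose that $|F_\theta(S\cup\{i\})-F_\theta(S)|\le L$ for all $\theta,S,i$. Let $\Delta=\frac1n\sum_j\sigma_jw_j$ and $0<\delta\le L$. Then Algorithm~\ref{alg:main}, with $T=CL(\delta+\Delta)/\delta^2$, gives a rule $\hat S$ such that
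\[
\E F_\theta(\hat S)\le\E\min_SF_\theta(S)+2\delta n .
\]
\end{corollary}
\begin{proof}
Introduce an artificial price, uniform on $[0,\delta]$. The priced minimiser is within $\delta n$ of optimal for $F_\theta$. Each misclassified element costs at most $L$, so $\eps=c\delta/L$ suffices.
\end{proof}

\subsection{Lower Bounds}
The exponential dependence on $T$ cannot be avoided. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\Gamma\ge3$, $\eps\le1/500$ and $T=\Gamma/\eps$. There is a family of instances with this $\Gamma$ and with $\Lambda\le3\Gamma$, differing only in $F_0$, with the following properties.
\begin{enumerate}
\item[(a)] For every orthonormal basis, some instance needs $c\,2^{cT}$ terms per coordinate to reach error $\eps$.
\item[(b)] Any algorithm that accesses $F_0$ through solves, and has expected error at most $\eps$ on each instance, needs $c\,2^{cT}$ solves in the worst case.
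\end{enumerate}
In the Walsh basis, $c\,2^{c/\eps}$ terms are needed already for a cut problem with $\Gamma=3/2$.
\end{theorem}

\section{A special class: independent Gaussian costs}
We now ask how much of this survives when the price is fixed. Let $F$ be submodular, let $\theta\sim N(0,I_n)$, and let $x^*(\theta,h)$ indicate the smallest minimiser of
\begin{equation}\label{eq:gauss}
F(S)-\sum_{i\in S}\theta_i+h|S| .
\end{equation}
Let $e_D(h)$ be the least value of $\err(y)$, at the fixed price $h$, over all polynomials $y$ in $\theta$ of total degree at most $D$. We place no limit on the number of terms. The constant $1/2$ shows that $e_D(h)\le1/4$.

For $\rho\in[0,1]$, let $\theta'=\rho\theta+\sqrt{1-\rho^2}\,\theta^\circ$, where $\theta^\circ$ is an independent copy of $\theta$. A prime denotes evaluation at $\theta'$. If $W_k(g)$ is the squared norm of the degree $k$ Hermite component of $g$, then
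\begin{equation}\label{eq:hermite}
\E gg'=\sum_{k\ge0}\rho^kW_k(g).
\end{equation}

\subsection{Typical prices}
\begin{theorem}\label{thm:gauss}
For every submodular $F$, every $i\in V$ and every integer $D\ge1$,
\[
\int_\R\Prob\big(x_i^*(\theta,h)\ne x_i^*(\theta',h)\big)\,dh\le\sqrt{2(1-\rho)},
\qquad
\int_\R e_D(h)\,dh\le\sqrt{2/D}.
\]
At each single price, $e_D(h)\le n^{1/4}/(2\sqrt D)$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. By Markov's inequality, $e_D(h)\le\delta^{-1}\sqrt{2/D}$ outside a set of prices of Lebesgue measure $\delta$. Likewise, on any graph, a small perturbation of the disorder changes few spins of the ferromagnetic ground state, except at a small set of external fields.

\subsection{Exceptional prices}
Every $x_i^*$ is increasing in $\theta$, and every element carries the same noise. One might therefore expect a dimension-free rate at all prices. This is false.

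\begin{theorem}\label{thm:chaos}
For each $0<\beta<1$ there are $s,t$-cut functions $F$ on $n\to\infty$ nodes such that
\[
e_D(0)\to\tfrac14\qquad\text{for } D=(\log n)^\beta .
\]
\end{theorem}

It is not enough to compute one noise sensitive bit and let many nodes copy it, because the total cost of those nodes would then drive the bit. Our network instead lets each node read one bit at each of about $\log n/\log\log n$ scales. Each bit is decided by the nodes that read it, and a node's side of the cut is the recursive majority of its bits.

A simpler construction gives chaos in the symmetric Ising model. For a graph with couplings $J_{uv}>0$, let $\varsigma(\theta)\in\{\pm1\}^V$ maximise $\sum_{uv}J_{uv}\varsigma_u\varsigma_v+\sum_v\theta_v\varsigma_v$. This is \eqref{eq:gauss} with $h=0$ and a cut function without terminals.

\begin{theorem}\label{thm:tree}
There are weighted trees on $n\to\infty$ vertices such that, for every fixed $\rho\in[0,1)$,
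\[
\frac1n\sum_v\varsigma_v(\theta)\,\varsigma_v(\theta')\to0\qquad\text{in probability.}
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:chaos}.

\section{Conclusion}
With an uncertain price, the worst-case cost of expanding a submodular minimiser is $\exp(\tilde\Theta(\Gamma/\eps))$. This counts terms per coordinate and, for $\Lambda=O(\Gamma)$, also solves. The obstacle to chaos expansions of these problems is thus the accuracy, and not the dimension. The bounds are too large for practical use at high accuracy, and Theorem~\ref{thm:lower} shows that no general method avoids this.

Two gaps remain. The exponents in Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor $\log T$. Also, at a fixed price with Gaussian costs, we have only located the worst-case degree for constant error between $(\log n)^{1-o(1)}$ and $O(\sqrt n)$.

\begin{thebibliography}{99}
\bibitem{AGM} B. Adcock, M. Griebel and G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
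\bibitem{AP} M. Aizenman and R. Peled. A power-law upper bound on the correlations in the 2D random field Ising model. \emph{Comm. Math. Phys.} 372, 2019.
\bibitem{AR} M. Alava and H. Rieger. Chaos in the random field Ising model. \emph{Phys. Rev. E} 58, 1998.
\bibitem{Bach} F. Bach. Learning with submodular functions: a convex optimization perspective. \emph{Found. Trends Mach. Learn.} 6, 2013.
\bibitem{Biau} G. Biau. Influence as soft sparsity: estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.
\bibitem{Borell} C. Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1985.
\bibitem{BKKKL} J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson and N. Linial. The influence of variables in product spaces. \emph{Israel J. Math.} 77, 1992.
\bibitem{ChDa} A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. \emph{Int. J. Comput. Vis.} 84, 2009.
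\bibitem{ChaRSB} S. Chatterjee. Absence of replica symmetry breaking in the random field Ising model. \emph{Comm. Math. Phys.} 337, 2015.
\bibitem{ChaEA} S. Chatterjee. Spin glass phase at zero temperature in the Edwards--Anderson model. arXiv:2301.04112.
\bibitem{CD} A. Cohen and R. DeVore. Approximation of high-dimensional parametric PDEs. \emph{Acta Numerica} 24, 2015.
\bibitem{CT} M. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78, 1980.
\bibitem{CFGS} S. Cr\'epey, G. Fort, E. Gobet and U. Stazhynski. Uncertainty quantification for stochastic approximation limits using chaos expansion. \emph{SIAM/ASA J. Uncertain. Quantif.} 8, 2020.
\bibitem{FV} V. Feldman and J. Vondr\'ak. Optimal bounds on approximation of submodular and XOS functions by juntas. \emph{SIAM J. Comput.} 45, 2016.
\bibitem{Friedgut} E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica} 18, 1998.
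\bibitem{Fuj} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.} 5, 1980.
\bibitem{KKLMS} E. Kelman, G. Kindler, N. Lifshitz, D. Minzer and M. Safra. Towards a proof of the Fourier--entropy conjecture? \emph{Geom. Funct. Anal.} 30, 2020. arXiv:1911.10579.
\bibitem{LW} B. Li and C. Wang. Macroscopic response diagnoses the noise sensitivity of terminal outcomes. arXiv:2609.17982.
\bibitem{LVYZ} Q. C. Liu, G. Velegkas, Y. Yoshida and F. Zhou. Pointwise Lipschitz continuous graph algorithms via proximal gradient trajectory analysis. arXiv:2405.08938.
\bibitem{MP22} C. McMeel and P. Parpas. Uncertainty quantification for subgradient descent, with applications to relaxations of discrete problems. arXiv:2207.02078.
\bibitem{MZ} R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. \emph{SIAM J. Comput.} 42, 2013.
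\bibitem{MO} E. Mossel and R. O'Donnell. On the noise sensitivity of monotone functions. \emph{Random Structures Algorithms} 23, 2003.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}

\appendix
\section{Overall Convergence Rate Proofs}
\subsection{Proof for Theorem \ref{thm:main}}\label{app:main}
Since $1/\eps\le T$, the parameter choices give $N\le T^{CT}$ and $M_1+M_2\le\Lambda^2T^{CT}$. It remains to bound the error.

\paragraph{First stage.}
Call $\alpha\in\mathcal D$ \emph{heavy} for $i$ if $|u_{i\alpha}|\ge\lambda$. There are at most $\lambda^{-2}=N/\eps$ heavy sets, and together they use at most $DN/\eps$ parameters. Let $j\ge1$ be one of these parameters. By Lemma~\ref{lem:scores} and the Paley--Zygmund inequality,
\[
\Prob(A_{ij}\ge\eta\lambda/2)\ge\frac{(\E A_{ij})^2}{4\,\E A_{ij}^2}\ge\frac{\eta\lambda^2}{8\Lambda^2}.
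\]
By the choice of $M_1$, all these parameters enter $P_i$ with probability at least $1-\eps$.

Before any list is emptied, Markov's inequality and Lemma~\ref{lem:scores}(b) give
\[
\frac1n\sum_i\E|P_i|\le M_1\cdot\frac{2\sqrt2\,\eps}{\eta\lambda}\le\eps J .
\]
So the expected fraction of emptied lists is at most $\eps$. Call $i$ \emph{good} if $\mathcal D_i$ contains all its heavy sets. The expected fraction of elements that are not good is at most $2\eps$.

\paragraph{Second stage.}
Condition on the first stage, and put $\delta_i=\max_{\alpha\in\mathcal D_i}|\bar u_{i\alpha}-u_{i\alpha}|\le2$. Each $\bar u_{i\alpha}$ averages $M_2$ independent variables in $[-1,1]$ with mean $u_{i\alpha}$. Also $|\mathcal D_i|\le(BJ+B+1)^D$. The subgaussian maximal inequality gives
\[
\E\delta_i\le\sqrt{2\log(2|\mathcal D_i|)/M_2}\le\eps/N .
\]
Let $\mathcal B$ be the set of retained indices. By Parseval's identity,
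\[
\|y_i-\tilde x_i\|^2\le2N\delta_i+\sum_{\alpha\notin\mathcal B}u_{i\alpha}^2 .
\]
The last sum is always at most $1$.

Suppose that $i$ is good. Let $\mathcal H\subseteq\mathcal D_i$ consist of the heavy sets occurring in the function $p_i$ of Lemma~\ref{lem:sparse}. Then
\[
\sum_{\alpha\notin\mathcal H}u_{i\alpha}^2\le\|\tilde x_i-p_i\|^2+N\lambda^2=\|\tilde x_i-p_i\|^2+\eps .
\]
As $|\mathcal H|\le|\mathcal B|$, we can match each $\alpha\in\mathcal H\setminus\mathcal B$ to its own $\alpha'\in\mathcal B\setminus\mathcal H$. The selection rule gives $|u_{i\alpha}|\le|u_{i\alpha'}|+2\delta_i$, and hence $u_{i\alpha}^2\le u_{i\alpha'}^2+4\delta_i$. Therefore
\[
\|y_i-\tilde x_i\|^2\le6N\delta_i+\|\tilde x_i-p_i\|^2+\eps .
\]
Average over $i$ and take expectations. Lemmas~\ref{lem:sparse} and~\ref{lem:scores}(a) and the triangle inequality give $\E\err(y)\le C\eps$.

\paragraph{Polynomial bases.}
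Let $\Pi_j$ be the orthogonal projection onto polynomials of degree at most $m$ in the $j$th variable. In both the Legendre and the Hermite case, it is standard that the indicator of any half-line has squared projection error at most $Cm^{-1/2}$. A function $g$ of the first $B$ digits of $U_j$ is a combination of such indicators, with coefficients of total absolute value at most $2^{B+1}\|g\|$. Hence $\|g-\Pi_jg\|\le\delta\|g\|$, where $\delta=C2^Bm^{-1/4}$.

The $\Pi_j$ commute and fix constants, so
\[
\Big\|y_i-\prod_j\Pi_j\,y_i\Big\|^2\le\sum_j\|y_i-\Pi_jy_i\|^2
\le\delta^2\sum_j\sum_{\alpha\text{ uses }j}\hat y_i(\alpha)^2\le\delta^2D\|y_i\|^2 .
\]
A choice $m\le T^C$ makes $\delta^2D\le\eps$. Each Walsh function becomes at most $(m+1)^D\le T^{CT}$ tensor polynomials. \qed

\subsection{Proof for Theorem \ref{thm:lower}}\label{app:lower}
\paragraph{The instances.}
Put $\kappa=2/(\Gamma-1)\le1$ and $k=\lfloor1/(250\kappa\eps)\rfloor$. Then $k\kappa\ge1$ and $k\ge T/1500$. Let $V$ be the disjoint union of $L=\{a_1,b_1,\dots,a_k,b_k\}$ and a set $W$ of size $k$, so that $n=3k$. Let $\theta_1,\dots,\theta_k$ be uniform on $\{\pm3\}$, let $h$ be uniform on $[0,\kappa]$, and let
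\[
F_j(S)=\one\{b_j\in S\}-\one\{a_j\in S\}.
\]
Then $\sigma_jw_j=6$, which gives the required $\Gamma$ and $\Lambda$.

Put $X(\theta)=\{a_j:\theta_j>0\}\cup\{b_j:\theta_j<0\}$. Let $\mathcal E$ be the collection of the $m=2^{k-1}$ such sets containing an even number of the $a_j$. For $\mathcal A\subseteq\mathcal E$ and $X\subseteq L$, define
\[
\psi(X)=(|X|-k)^++\one\{X\in\mathcal A\},
\qquad
F_0(S)=-\frac{|S\cap W|}k\,\psi(S\cap L).
\]
For $e\notin X$, the increment $\psi(X\cup\{e\})-\psi(X)$ equals
\[
0,\qquad\one\{X\cup\{e\}\in\mathcal A\},\qquad1-\one\{X\in\mathcal A\},\qquad1
\]
when $|X|<k-1$, $|X|=k-1$, $|X|=k$ and $|X|>k$ respectively. No two members of $\mathcal E$ share $k-1$ elements, so these increments are nondecreasing in $X$. Thus $\psi$ is increasing and supermodular, and $F_0$ is submodular.

On $L$, the increments of $F_0(S)+h|S|$ lie in $[-1,1]$. So the minimiser meets $L$ in $X(\theta)$. It contains $W$ if $X(\theta)\in\mathcal A$ and $h<1/k$, and otherwise it avoids $W$.

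Let $e_X$ be the normalised indicator of $\{X(\theta)=X,\ h<1/k\}$, and let $p=1/(2k\kappa)\ge125\eps$. Choose $\mathcal A$ uniformly at random. For each $i\in W$,
\[
x_i^*=\bar x+z,\qquad
\bar x=\sqrt{\frac p{4m}}\sum_{X\in\mathcal E}e_X,\qquad
z=\sqrt{\frac p{4m}}\sum_{X\in\mathcal E}r_Xe_X,
\]
where the $r_X$ are independent uniform signs. In particular $\|\bar x\|^2=p/4$ and $\E\|x_i^*\|^2=p/2$.

\paragraph{Part (a).}
Let $z_\ell$ be the coefficients of $z$ in the given basis. They are sums of independent signs, with variances at most $p/(4m)$ that add up to $p/4$. Hence $\E\sum_\ell z_\ell^4\le3p^2/(16m)$. By Cauchy--Schwarz, the $N$ largest $z_\ell^2$ have expected sum at most $\frac p4\sqrt{3N/m}$. This is at most $p/64$ if $N\le m/768$.

The best $N$ terms of $x_i^*$ then carry expected weight at most $(\sqrt p/2+\sqrt p/8)^2=25p/64$. As $|W|=n/3$, the expected error is at least $7p/192>\eps$.

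\paragraph{Part (b).}
By \eqref{eq:block}, the answer to a given solve is determined by its chain of level sets and the values of $F_0$ on that chain. There are at most $n^n$ chains. Along one chain, $S\cap L$ takes at most one value of size $k$, so the values depend on at most one sign $r_X$. Thus $M$ adaptive solves reveal at most $M\log_2(2n^n)$ bits about $\mathcal A$.

Suppose this is at most $m/2$. By Fano's inequality, any estimate of the signs is wrong on an expected fraction at least $0.11$, since the binary entropy of $0.11$ is below $1/2$. For $i\in W$, estimate $r_X$ by the sign of $\langle y_i-\bar x,e_X\rangle$. Each wrong sign contributes at least $p/(4m)$ to $\|y_i-x_i^*\|^2$. So the expected error is at least $0.11p/12>\eps$. We conclude that $M\ge c\,2^k/(k\log k)$.

\paragraph{Cuts.}
Take a path on $k$ nodes, with terminal costs $-\theta_i$ uniform on $\{\pm1\}$ and with $h$ uniform on $[-1,1]$. Then $\Gamma=3/2$. For large path capacities, every $x_i^*$ equals $\one\{\sum_j\theta_j>kh\}$.

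The price selects one of $k$ threshold functions uniformly. For $A\subseteq[k]$ with $|A|=a\ge1$, their coefficients on $\prod_{j\in A}\theta_j$ are, up to sign, the $k$ coefficients of the polynomial $2^{-k}(1-t)^{a-1}(1+t)^{k-a}$. By Parseval's identity on the unit circle, the total Walsh weight associated with $A$ is
\[
\frac1{4k}\,\E\big[P^{a-1}(1-P)^{k-a}\big],\qquad P=\sin^2\phi,\quad\phi\text{ uniform on }[0,\pi].
\]
So the sets of size $a$ carry weight at least $\Prob(\text{Bin}(k-1,P)=a-1)/(4k)$. Summing over $k/4\le a\le3k/4$ gives at least $(1/3-o(1))/(4k)$. Each of these levels has at least $2^{k/4}$ sets, all of equal weight. Hence fewer than $2^{k/4-1}$ terms leave error at least $c/k$ for large $k$. \qed

\section{Gaussian Proofs}
\subsection{Proof for Theorem \ref{thm:gauss}}\label{app:gauss}
Here $\tau$ is the proximal map of the Lov\'asz extension of $F$, so each $\tau_i$ is $1$-Lipschitz. By \eqref{eq:hermite},
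\[
\E(\tau_i-\tau_i')^2=2\sum_k(1-\rho^k)W_k(\tau_i)\le2(1-\rho)\,\E|\nabla\tau_i|^2\le2(1-\rho).
\]
By Lemma~\ref{lem:threshold}, the first integral equals $\E|\tau_i-\tau_i'|$, which proves the first bound. For Boolean $g$ and $\rho=1-1/D$,
\begin{equation}\label{eq:tail}
\Prob(g\ne g')=2\sum_k(1-\rho^k)W_k(g)\ge\sum_{k>D}W_k(g).
\end{equation}
This proves the second bound.

Now fix $h$. The space $\R^n$ is divided into polyhedral cells according to the minimiser. Suppose the cells of $S$ and $S'$ share a facet $\varphi$. By submodularity, $S\cap S'$ is also optimal on $\varphi$. So $\one_S-\one_{S\cap S'}$ is normal to $\varphi$, and is therefore a multiple of $\one_S-\one_{S'}$. It follows that $S$ and $S'$ are nested.

Let $A_\varphi$ be their difference, and let $\gamma_\varphi$ be the Gaussian surface measure of $\varphi$. Integration by parts gives
\[
\E[x^*\theta^{\top}]=\sum_\varphi\gamma_\varphi|A_\varphi|^{-1/2}\,\one_{A_\varphi}\one_{A_\varphi}^{\top}.
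\]
Take the trace and the sum of all entries, and use $0\le x_i^*\le1$:
\[
\sum_\varphi\gamma_\varphi|A_\varphi|^{1/2}\le\frac n{\sqrt{2\pi}},
\qquad
\sum_\varphi\gamma_\varphi|A_\varphi|^{3/2}\le\frac{n^{3/2}}{\sqrt{2\pi}} .
\]
By Cauchy--Schwarz, $\sum_\varphi\gamma_\varphi|A_\varphi|\le n^{5/4}/\sqrt{2\pi}$.

Join $\theta$ to $\theta'$ by the path $\theta\cos t+\theta^\circ\sin t$, $0\le t\le\arccos\rho$. It almost surely avoids faces of codimension two, and its position and velocity are independent standard Gaussians. By Rice's formula it crosses $\varphi$ at the rate $\sqrt{2/\pi}\,\gamma_\varphi$. Therefore
\[
\frac1n\sum_i\Prob\big(x_i^*(\theta,h)\ne x_i^*(\theta',h)\big)\le\frac{n^{1/4}\arccos\rho}\pi\le\frac{n^{1/4}\sqrt{1-\rho}}2 .
\]
Now apply \eqref{eq:tail}. \qed

\subsection{Proofs for Theorems \ref{thm:chaos} and \ref{thm:tree}}\label{app:chaos}
Both constructions use the following fact to decouple the scales.

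\begin{lemma}\label{lem:decouple}
Let $X_0,X_1,\dots,X_R$ be independent, with $X_1,\dots,X_R$ identically distributed. Let $Y\in[0,1]$ be a function of them that is symmetric in $X_1,\dots,X_R$. For every event $E$ determined by $X_1$,
\[
|\operatorname{Cov}(Y,\one_E)|\le\sqrt{\Prob(E)/R}.
\]
\end{lemma}
\begin{proof}
The $R$ projections $\E[Y\mid X_k]-\E Y$ are orthogonal and have equal norms. By Bessel's inequality each has squared norm at most $1/R$. Apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
\textbf{Step 1: recursive majority.}
For odd $r\ge3$, let $\Psi$ be the depth $\ell$ recursive majority of arity $r$. It has $K=r^\ell$ input bits, which we order from left to right.

Let $\phi(\nu)$ be the probability that one majority gate changes when its uniform inputs are flipped independently with probability $\nu$. The Fourier expansion shows that $\phi$ increases on $[0,1/2]$, that $\phi(1/2)=1/2$, and that $\phi(\nu)>\nu$ on $(0,1/2)$. Also $\phi'(0)=r2^{1-r}\binom{r-1}{(r-1)/2}\ge c\sqrt r$.

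Fix $a\in(\beta/2,1/2)$, and then fix $r$ and $\mu$ with $r^a<\mu<\phi'(0)$. There is $\nu_0>0$ with $\phi(\nu)\ge\mu\nu$ on $[0,\nu_0]$. Starting from $K^{-a}$, the iterates of $\phi$ reach $\nu_0$ within $\ell a\log r/\log\mu+1$ steps. The number of remaining steps tends to infinity with $\ell$. So the $\ell$-fold iterate satisfies
\begin{equation}\label{eq:recmaj}
\phi^{\circ\ell}(\nu)\to1/2\qquad\text{uniformly for }K^{-a}\le\nu\le1/2 .
\end{equation}

\textbf{Step 2: ordered states.}
Let $\mathcal G_j$ be the set of functions obtained from $\Psi$ by fixing its first $j$ bits, ordered pointwise. Thus $\mathcal G_0=\{\Psi\}$ and $\mathcal G_K=\{0,1\}$. For $g\in\mathcal G_j$ with $j<K$, fixing the next bit gives $g^0\le g^1$ in $\mathcal G_{j+1}$. We claim that $|\mathcal G_j|\le K$, and that
\begin{equation}\label{eq:order}
g\le\tilde g,\quad g\ne\tilde g\qquad\Longrightarrow\qquad g^1\le\tilde g^0 .
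\end{equation}

For each of the $\ell$ gates above bit $j+1$, count its completely read inputs that equal $1$. These counts lie in $\{0,\dots,r-1\}$ and determine $g$, so $|\mathcal G_j|\le K$.

Choose prefixes representing $g$ and $\tilde g$, and consider the highest gate where their counts differ. The input currently being read can compensate for a difference of at most one. So, whatever value each prefix gives to bit $j+1$, the prefix with the smaller count yields an output no larger than the other, for every common setting of the later bits. Hence $g^1\le\tilde g^0$ or $\tilde g^1\le g^0$. The latter would force $\tilde g\le g$. This proves \eqref{eq:order}.

\textbf{Step 3: the network.}
Take the complete $R$-ary tree of height $K$, where $R=K^5$ and leaves have height $0$. Write $\bar v$ for the parent of $v$. The network has a node $(v,g)$ for each $v$ of height $j$ and each $g\in\mathcal G_j$. The nodes $(\text{root},1)$ and $(\text{root},0)$ are the source and the sink, with values fixed at $1$ and $0$. Arcs of infinite capacity impose
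\begin{equation}\label{eq:sandwich}
x_{\bar v,g^0}\le x_{v,g}\le x_{\bar v,g^1}.
\end{equation}
Each other node has a deterministic terminal cost $m_{j,g}$. The minimum cut therefore maximises $\sum(\theta_{v,g}-m_{j,g})x_{v,g}$ over binary $x$ satisfying \eqref{eq:sandwich}. The nodes $(v,\Psi)$ at the leaves form a fraction $1-o(1)$ of the network, and $\log n\le CK\log K$.

From the leaves upwards, for $v$ of height $j<K$ and $g\in\mathcal G_j$, define
\[
Z_{v,g}=\theta_{v,g}-m_{j,g}+\sum_{u:\bar u=v}\ \sum_{f\in\mathcal G_{j-1}}
\Big(Z_{u,f}^+\,\one\{f^1=g\}-Z_{u,f}^-\,\one\{f^0=g\}\Big),
\]
where the sum is empty at a leaf. The law of $Z_{v,g}$ depends only on $(j,g)$, and it has a density because of the term $\theta_{v,g}$. Choose the $m_{j,g}$ successively so that every bit $b_{v,g}=\one\{Z_{v,g}>0\}$ is fair.

\textbf{Step 4: the minimum cut.}
From the root downwards, set $x_{v,g}=x_{\bar v,g^b}$ with $b=b_{v,g}$. By \eqref{eq:order}, the map $g\mapsto g^{b_{v,g}}$ preserves order, whatever the bits are. By induction, $x_{v,g}$ is nondecreasing in $g$ for every $v$. Hence $x$ satisfies \eqref{eq:sandwich}.

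Any feasible $y$ satisfies
\[
Z_{v,g}\,y_{v,g}\le Z_{v,g}^+\,y_{\bar v,g^1}-Z_{v,g}^-\,y_{\bar v,g^0}.
\]
Almost surely no $Z_{v,g}$ vanishes, and then equality holds at all nodes exactly when $y=x$. Sum these inequalities over all nonterminal nodes. By the definition of $Z$, the terms on the right cancel against the left, except those with $\bar v$ equal to the root. What remains bounds $\sum(\theta_{v,g}-m_{j,g})y_{v,g}$ by a quantity that does not depend on $y$. So $x$ is the unique optimum.

Fix a leaf $v_0$ with ancestors $v_1,v_2,\dots$, and let $i=(v_0,\Psi)$. Put $g_0=\Psi$ and $g_{j+1}=g_j^{\,b}$ with $b=b_{v_j,g_j}$. We have shown that $x_i=g_K$.

\textbf{Step 5: noise sensitivity.}
Let $\rho=1-1/D$ and $\nu=\arccos(\rho)/\pi$. Since $\nu\ge c(\log n)^{-\beta/2}$, we have $K^{-a}\le\nu\le1/2$ for large $\ell$.

For $f,g\in\mathcal G_j$, let $\mathcal S(f,g)=\E f(\xi)g(\xi')$. Here $\xi$ is uniform, and $\xi'$ is obtained by flipping each bit of $\xi$ independently with probability $\nu$. For fixed $f,g\in\mathcal G_j$, put
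\[
b=b_{v_j,f}(\theta),\qquad b'=b_{v_j,g}(\theta'),\qquad Y_{f,g}=\mathcal S(f^b,g^{b'}).
\]
Borell's inequality \cite{Borell} says that, among two sets of given Gaussian measures, parallel half-spaces maximise $\Prob(\theta\in A,\theta'\in A')$. As $b$ and $b'$ are fair, it gives $\bar\nu:=\Prob(b\ne b')\ge\nu$. Moreover
\[
\E Y_{f,g}=\frac{1-\bar\nu}2\big(\mathcal S(f^0,g^0)+\mathcal S(f^1,g^1)\big)+\frac{\bar\nu}2\big(\mathcal S(f^0,g^1)+\mathcal S(f^1,g^0)\big).
\]
This expression is nonincreasing in $\bar\nu$, because $\E[(f^1-f^0)(\xi)\,(g^1-g^0)(\xi')]\ge0$. At $\bar\nu=\nu$ it equals $\mathcal S(f,g)$. Hence $\E Y_{f,g}\le\mathcal S(f,g)$.

For $j\ge1$, the variable $Y_{f,g}$ is symmetric in the data $(\theta,\theta')$ of the $R$ subtrees below $v_j$. The pair $(g_j,g_j')$ depends on only one of those subtrees, and for $j=0$ it is deterministic. Apply Lemma~\ref{lem:decouple} to each of the at most $K^2$ events $\{(g_j,g_j')=(f,g)\}$, and sum using Cauchy--Schwarz:
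\[
\E\,\mathcal S(g_{j+1},g_{j+1}')\le\E\,\mathcal S(g_j,g_j')+K/\sqrt R .
\]
After $K$ steps, \eqref{eq:recmaj} gives
\[
\E x_ix_i'\le\mathcal S(\Psi,\Psi)+K^{-1/2}=\tfrac12\big(1-\phi^{\circ\ell}(\nu)\big)+K^{-1/2}=\tfrac14+o(1).
\]
The same argument, applied to the mean of $g_j$ on uniform inputs, gives $|\E x_i-1/2|\le K^{-1/2}$. By \eqref{eq:hermite},
\[
\sum_{1\le k\le D}W_k(x_i)\le\rho^{-D}\operatorname{Cov}(x_i,x_i')=o(1).
\]
Since $\operatorname{Var}x_i\to1/4$ at the leaves, $e_D(0)\to1/4$.

Finally, replace the infinite capacities by finite ones so large that the optimum changes with probability at most $1/n$. This does not affect the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Take the complete $R$-ary tree of height $K$, with coupling $J_j$ between a vertex of height $j$ and its parent. Maximising over the spins below a vertex $v$ of height $j$ leaves the effective field
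\[
Z_v=\theta_v+\sum_{u:\bar u=v}\max\big(-J_{j-1},\min(J_{j-1},Z_u)\big).
\]
For $j<K$, let $b_v=\operatorname{sign}(Z_v)\one\{|Z_v|>J_j\}$. Almost surely, $\varsigma_v=b_v$ if $b_v\ne0$, and $\varsigma_v=\varsigma_{\bar v}$ otherwise. Choose the $J_j>0$ successively so that $\Prob(b_v\ne0)=p:=K^{-1/2}$.

For a leaf $v_0$ with ancestors $v_1,v_2,\dots$, let $\tilde\varsigma$ be the first nonzero term of $b_{v_0},\dots,b_{v_{K-1}}$, or $0$ if there is none. By Lemma~\ref{lem:decouple}, the joint law of the $K$ pairs $(b_{v_j},b_{v_j}')$ is within $C_KR^{-1/2}$, in total variation, of the product of its marginals. Here $C_K$ depends only on $K$. Choose $R\ge K$ so large that this distance is at most $1/K$. Then
\[
\Prob(\tilde\varsigma\ne\varsigma_{v_0})\le(1-p)^K+1/K\to0 .
\]

Now work under the product law. Each pair is symmetric under a joint change of sign. So the event that the two sequences first become nonzero at different heights contributes nothing to $\E\tilde\varsigma\tilde\varsigma'$, as we see by negating the pair at the later height. Gaussian hypercontractivity \cite[Chapter 11]{OD} gives $\Prob(b_v\ne0,\ b_v'\ne0)\le p^{2/(1+\rho)}$. The two heights therefore coincide with probability at most $\sum_{j\ge0}(1-p)^jp^{2/(1+\rho)}$. Returning to the true law,
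\[
|\E\tilde\varsigma\tilde\varsigma'|\le p^{(1-\rho)/(1+\rho)}+2/K\to0 .
\]

The average of $\tilde\varsigma\tilde\varsigma'$ over all leaves is an average of $R$ independent variables in $[-1,1]$, one for each child of the root. Its variance is thus at most $1/R$. Since the leaves form a fraction $1-o(1)$ of the vertices, the overlap tends to zero in probability.
\end{proof}

\end{document}
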